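# THE NUMBER OF PREEMPTIVE GOALS IN HIERARCHICAL DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

When prices and an ordering of the divisions fail to decentralize a linear program, the central unit must also prescribe some quantities, called preemptive goals. We ask how many goals remain if the ordering is chosen as well as possible. Consider $p$ divisions and $m$ coupling constraints, with a nondegenerate optimum, coefficients in general position, and no two divisions sharing more than one constraint. Without an ordering, $m$ goals are needed. If each constraint links two divisions, we show that some ordering needs at most $m/4+(p-1)/8$ goals, and this bound is attained. If each links $k$ divisions, some ordering needs at most $(k-1)k^{-k/(k-1)}m+p/e$, and the coefficient of $m$ cannot be lowered. The ordering is drawn in a lottery whose odds are fitted to the optimal basis.

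## 1. Introduction

Equilibrium prices usually leave the divisions of a linear economy indifferent among many plans, most of which do not fit together. Dantzig-Wolfe [8] resolve the indifference by assigning weights to earlier proposals. Charnes-Clower-Kortanek [5] resolve it by preemptive goals, which fix the use that each division makes of the common resources.

Kydland [13] observed that an ordering can do some of this work. The divisions decide in turn, and the last one to take part in a coupling constraint uses up what is left of that resource. Suppose that division $j$ has $r_j$ degrees of freedom which prices cannot control, and that it is last in $m_{0j}$ constraints. Kydland proves that no goals are needed if $m_{0j}=r_j$ for all $j$, and otherwise proposes giving division $j$ the missing $r_j-m_{0j}$ goals. He leaves open how the ordering should then be chosen, and how much a good choice can save.

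The purpose of this paper is to determine the saving that can be guaranteed. We assume a nondegenerate optimum and coefficients in general position, and for the moment we let no two divisions share more than one constraint. Suppose first that each constraint links two divisions, as when a product is passed from one to another. An ordering chosen blindly then saves on average at least half of the goals, and no more can be promised. We show that a well chosen ordering saves three quarters, apart from a term of order $p$. Our bound is exact in the sense that we can list the models attaining it. With $k$ divisions in each constraint, the guaranteed saving rises from the fraction $1/k$ to a fraction which behaves like $(\log k)/k$, and we find this fraction for every $k$. The upper bounds extend to divisions that share several constraints.

The closest earlier results belong to graph theory. With two divisions in each constraint, counting goals is a case of the problem of partial incentives in a network. The best general bound known to us is that of Cordasco-Gargano-Rescigno-Vaccaro [7], which Ehard-Rautenbach [9] derive from a uniformly random ordering. For the instances arising here our bound is never larger than theirs, and it can be about half as large. Biedl et al. [4] study the balanced case, in which each vertex should come after half of its neighbors, and show that the best ordering is NP-hard to find. Our method is to bias the random ordering until each division is last in $r_j$ constraints on average. Fitting strengths to prescribed scores in this way goes back to Zermelo [16], and one of our two lotteries is that of Luce [14] and Plackett [15]. The new step is the estimate of the deviations from the average.

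In §2 we count the goals required by a given ordering. In §3 we prove the bounds, show that they are sharp, and note two consequences for graphs. §4 concerns central planning, §5 contains numerical examples, and §6 concludes.

## 2. Orderings and Goals

Consider the master problem

$$\text{(M)}\qquad \text{maximize } \sum_{j=1}^p c_jx_j\quad\text{s. t.}\quad A_jx_j=d_j,\quad \sum_{j=1}^p C_jx_j=d_0,\quad x_j\ge 0,$$

where $A_j$ has $m_j$ rows and $C_j$ has $m$ rows. We assume throughout that no constraint is redundant and that $\bar x$ is a nondegenerate optimal basic solution, with dual solution $(\bar u_1,\dots,\bar u_p,\bar v)$.

Division $j$ *takes part* in coupling constraint $i$ if row $i$ of $C_j$ is nonzero. Let $S_i$ be the set of divisions taking part in constraint $i$, and let $k_i=|S_i|$. Let $t_j$ be the number of constraints in which $j$ takes part, and $\lambda_j$ the largest number that it shares with any one other division. A *pass-over* constraint equates a variable of one division with a variable of another.

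As in [13], $r_j$ is the number of basic variables of division $j$ less $m_j$. Let $V_j$ be the space of vectors $z$ which satisfy $A_jz=0$ and vanish on the nonbasic variables. Multiply a basis of $V_j$ by $C_j$, and let $W_j$ be the matrix with the resulting columns. Since the optimal basis is nonsingular, $V_j$ has dimension $r_j$ and $W=[W_1,\dots,W_p]$ is a nonsingular $m\times m$ matrix. We write $W_j[D]$ for the rows of $W_j$ indexed by $D$.

Laplace's expansion of $|W|$ gives a partition of the coupling constraints into sets $R_j$ such that each $W_j[R_j]$ is square and nonsingular. We say that $j$ *owns* the constraints in $R_j$. In particular,

$$\text{each constraint } i \text{ has one owner, who lies in } S_i, \text{ and division } j \text{ owns } r_j \text{ constraints.}\tag{1}$$

Given an ordering $\pi$, division $j$ *closes* constraint $i$ if it is the last member of $S_i$. Let $D_j$ be the set of constraints that it closes, and let $m_{0j}=|D_j|$. When its predecessors have chosen their plans $x_l^*$, division $j$ solves

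$$(\text{P}_j)\qquad\begin{aligned}\text{maximize}\quad&\hat c_jx_j\\ \text{s. t.}\quad&A_jx_j=d_j,\qquad F_jx_j=F_j\bar x_j,\qquad x_j\ge0,\\ &(C_jx_j)_i=\Big(d_0-\sum_{l\text{ before }j}C_lx_l^*\Big)_i,\qquad i\in D_j.\end{aligned}$$

The central unit may choose any prices $\hat c_j$ and any matrix $F_j$. Each row of $F_j$ is one *goal*.

*Definition* 1. Let $g(\pi)$ be the least total number of goals with which, for suitable prices, $\bar x_j$ is the only optimal solution to $(\text{P}_j)$ for each division in turn. Let $g^*=\min_\pi g(\pi)$.

*Definition* 2. The model is in *general position* if $W_j[D]$ has rank $\min\{r_j,|D|\}$ whenever $j$ takes part in all the constraints in $D$.

General position holds if, for each $j$, all square submatrices of the matrix formed by $A_j$ and the nonzero rows of $C_j$ are nonsingular. It therefore holds for almost all values of these coefficients.[^1]

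We begin with an exact form of Kydland's count. Write $a^+=\max\{a,0\}$.

THEOREM 1. *For every ordering,*

$$g(\pi)=\sum_j\big(r_j-\operatorname{rank}W_j[D_j]\big).\tag{2}$$

*The goals may be taken to be rows of the matrices $C_j$. In general position,*

$$g(\pi)=\sum_j(r_j-m_{0j})^+=\sum_j(m_{0j}-r_j)^+.\tag{3}$$

PROOF. Suppose that the predecessors of $j$ have chosen their parts of $\bar x$. Then $\bar x_j$ is feasible to $(\text{P}_j)$, because no later division takes part in the constraints $D_j$.

If $j$ has fewer than $r_j-\operatorname{rank}W_j[D_j]$ goals, some nonzero $z\in V_j$ is annihilated by $F_j$ and by the rows $D_j$ of $C_j$. By nondegeneracy, both $\bar x_j+\epsilon z$ and $\bar x_j-\epsilon z$ are feasible for small $\epsilon$. No prices can then make $\bar x_j$ the only optimum.

Conversely, $W_j$ has rank $r_j$. We can thus choose $r_j-\operatorname{rank}W_j[D_j]$ rows of $C_j$ as goals so that no such $z$ exists. Form $\hat c_j$ from $c_j$ by charging $\bar v_i$ for each resource $i\notin D_j$, as in [13], and then lowering the prices of the nonbasic variables slightly. On the feasible set, $\hat c_jx_j$ differs by a constant from a linear form whose coefficients are zero on the basic variables and negative on the others. Every optimal solution therefore lies in $\bar x_j+V_j$, and so equals $\bar x_j$.

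This proves (2). Formula (3) follows from Definition 2 and $\sum r_j=\sum m_{0j}=m$. Q.E.D.

The same proof with every $D_j$ empty shows that $m$ goals are needed when no ordering is used. Under a uniformly random ordering, the owner of constraint $i$ closes it with probability $1/k_i$. Since $\operatorname{rank}W_j[D_j]\ge|R_j\cap D_j|$, we always have

$$g^*\le\sum_i(1-1/k_i).\tag{4}$$

For the lower bounds we need to know that (1) is the only restriction on the numbers $r_j$. Let sets $S_i$ and owners be given. Give division $j$ a vector $s_j$ of $t_j$ shipments $s_{ij}$ and a vector $z_j$ of $r_j$ activities, all nonnegative. For any signs $\sigma_{ij}$ and any $t_j\times r_j$ matrices $H_j$, impose

$$s_j=\mathbf 1+H_j(z_j-\mathbf 1),\qquad \sum_{j\in S_i}\sigma_{ij}(s_{ij}-1)=0.\tag{5}$$

Apart from signs and zero rows, $W_j=H_j$. By (1), $|W|$ is a nonzero polynomial in the entries of the $H_j$. For almost all such entries, the plan with every variable equal to 1 is therefore the only feasible plan, it is nondegenerate, and the model is in general position. If $k_i=2$, opposite signs make constraint $i$ a pass-over constraint.

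## 3. The Best Ordering

We first treat constraints linking two divisions. Call two divisions *partners* if they share a constraint, and call the graph of this relation the *coupling graph*. The following lemma contains the main estimate.

LEMMA. *Let $t\ge1$, let $\xi,\xi_1,\dots,\xi_t$ be independent and uniform on $[0,1]$, and let $\delta_1,\dots,\delta_t$ be real numbers. Let $X$ be the number of $l$ with $\xi_l<\xi+\delta_l$, and let $\mu=EX$. Then*

$$E(X-\mu)^+\le\frac{t+1}{8}.$$

*If $\mu$ is an integer, then*

$$E(X-\mu)^+\le\frac{t+1}{8}-\frac1{8(t+1)}=\frac t8+\frac{t}{8(t+1)},$$

*with equality only if $\mu=t/2$.*

PROOF. Reflecting the uniform variables about $1/2$ and changing the signs of the $\delta_l$ turns $X$ into $t-X$. As $E(X-\mu)^+=E(\mu-X)^+$, we may assume that $\mu\le t/2$. Write $\mu=tb^2/2$ with $0\le b\le1$.

Given $\xi=s$, the variable $X$ counts the successes in $t$ independent trials. Let $q(s)$ be their average success probability. The function $q$ is nonnegative and nondecreasing, its slope is at most 1, and $\int_0^1q=b^2/2$.

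By a theorem of Hoeffding [11], the expectation of a convex function of the number of successes does not decrease when all the probabilities are replaced by their average. Hence

$$E(X-\mu)^+\le\int_0^1\psi(q(s))\,ds,\qquad \psi(a)=\sum_{i=0}^t(i-\mu)^+\binom ti a^i(1-a)^{t-i}.$$

The polynomial $\psi$ is convex on $[0,1]$, because the second differences of $(i-\mu)^+$ are nonnegative. Also $\psi(0)=0$.

We compare $q$ with $q_0(s)=(s-1+b)^+$, which has the same integral. The difference $q_0-q$ is nonpositive on $[0,1-b]$ and nondecreasing on $[1-b,1]$. So there is a point $s_0$ before which it is nonpositive and after which it is nonnegative. By convexity,

$$\int_0^1[\psi(q_0)-\psi(q)]\,ds\ge\int_0^1\psi'(q)(q_0-q)\,ds=\int_0^1[\psi'(q)-\psi'(q(s_0))](q_0-q)\,ds\ge0.$$

Let $Y$ be binomial with $t+1$ trials and success probability $b$. The distribution of the order statistics of $t+1$ uniform variables gives $\int_0^b\binom ti a^i(1-a)^{t-i}da=P(Y>i)/(t+1)$. Therefore

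$$E(X-\mu)^+\le\int_0^b\psi(a)\,da=\frac1{t+1}\,E\sum_{i=0}^{Y-1}(i-\mu)^+.\tag{6}$$

Put $Z=Y-\mu-\frac12$. If the last sum has $n$ positive terms, it equals

$$nZ-\tfrac12n^2=\tfrac12Z^2-\tfrac12(Z-n)^2.$$

It is thus at most $Z^2/2$. If $\mu$ is an integer, then $|Z-n|\ge\frac12$, and the sum is at most $Z^2/2-1/8$.

Finally, let $\epsilon=1-b$. Then $EZ=(t+1)/2-\epsilon(1+t\epsilon/2)$ and $\operatorname{Var}Z=(t+1)\epsilon(1-\epsilon)$, so that

$$EZ^2=\frac{(t+1)^2}{4}-\epsilon^2\Big[(t+1)\Big(1+\frac t2\Big)-\Big(1+\frac{t\epsilon}2\Big)^2\Big].$$

The expression in square brackets is positive. Hence $EZ^2\le(t+1)^2/4$, with equality only if $b=1$. Substitution in (6) gives all the assertions. Q.E.D.

Our main results are the next two theorems.

THEOREM 2. *Let the model be in general position, with $k_i=2$ for all $i$. Then*

$$g^*\le\frac m4+\frac18\sum_j\lambda_j.\tag{7}$$

*If in addition no two divisions share more than one constraint, then*

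$$g^*\le\frac m4+\frac18\sum_j\frac{t_j}{t_j+1}\le\frac m4+\frac{p-1}8.\tag{8}$$

*The first inequality in (8) is an equality if and only if every component of the coupling graph is complete and $r_j=t_j/2$ for all $j$.*

PROOF. Give division $j$ the score $\phi_j+\xi_j$, where the $\phi_j$ are constants and the $\xi_j$ are independent and uniform on $[0,1]$. Let the divisions decide in increasing order of their scores. To choose the constants, consider

$$\Phi(\phi)=\sum_iE\max_{j\in S_i}(\phi_j+\xi_j)-\sum_jr_j\phi_j.\tag{9}$$

This function is convex and differentiable, with $\partial\Phi/\partial\phi_j=Em_{0j}-r_j$. It is unchanged when the same number is added to every $\phi_j$.

Suppose that two consecutive values among the $\phi_j$ differ by more than 1, and let $U$ be the set of divisions above this gap. Lower their constants together until the gap equals 1. During this movement $\Phi$ falls at the rate

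$$\#\{i:S_i\cap U\ne\emptyset\}-\sum_{j\in U}r_j,$$

which is nonnegative by (1). The infimum of $\Phi$ may therefore be taken over the cube $[0,p-1]^p$, and is attained. At a minimum,

$$Em_{0j}=r_j\qquad\text{for all }j.$$

Division $j$ closes the constraints shared with $l$ exactly when $\xi_l<\xi_j+\phi_j-\phi_l$. If all $\lambda_j\le1$, then $m_{0j}$ is a variable of the kind treated in the Lemma, with the integer mean $r_j$. (Divisions with $t_j=0$ contribute nothing.) Summing over $j$, and using (3) and $\sum t_j=2m$, we obtain the first bound in (8) for $Eg(\pi)$, and hence for $g^*$. The second bound follows from $t_j\le p-1$.

In general, write $m_{0j}=X_1+\dots+X_{\lambda_j}$, where $X_a$ counts the predecessors of $j$ that share at least $a$ constraints with it. Let $t_{ja}$ be the number of all divisions sharing at least $a$ constraints with $j$. The Lemma gives

$$E(m_{0j}-r_j)^+\le\sum_aE(X_a-EX_a)^+\le\sum_a\frac{t_{ja}+1}8=\frac{t_j+\lambda_j}8,$$

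and (7) follows.

Now assume that the first inequality in (8) is an equality. By the Lemma, $r_j=t_j/2$ for all $j$. Under a uniformly random ordering $m_{0j}$ is uniform on $\{0,\dots,t_j\}$, so the average of $g(\pi)$ is

$$\sum_j\frac{r_j(r_j+1)}{2(t_j+1)}.\tag{10}$$

For $r_j=t_j/2$ this equals the bound. Thus all orderings need the same number of goals.

Take partners $j$ and $l$, and any set $U$ of other divisions. Compare two orderings which begin with $U,j,l$ and with $U,l,j$, and otherwise agree. Equality of the two counts means that $U$ contains fewer than $r_j$ partners of $j$ if and only if it contains fewer than $r_l$ partners of $l$. Suppose that some partner $n\ne l$ of $j$ is not a partner of $l$. Let $U$ consist of $r_j-1$ partners of $j$ other than $l$ and $n$. Adding $n$ to $U$ changes the first condition but not the second, a contradiction. Hence every component is complete.

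Conversely, in a complete component of $2r+1$ divisions with all $r_j=r$, the numbers $m_{0j}$ are always $0,1,\dots,2r$. Every ordering needs $r(r+1)/2$ goals there, which is the contribution of the component to the bound. Q.E.D.

Both inequalities in (8) are thus equalities when $p$ is odd, all pairs of divisions are partners, and $r_j=(p-1)/2$. The bound (7) is attained when $p$ and $\lambda$ are even, every pair shares $\lambda$ constraints, and $r_j=\lambda(p-1)/2$. Both sides are then $\lambda p^2/8$. All these models exist by (5).

For larger constraints define $\gamma_1=0$ and

$$\gamma_k=\max_{0\le s\le1}(s-s^k)=(k-1)k^{-k/(k-1)},\qquad k\ge2.$$

Thus $\gamma_2=1/4$, $\gamma_3\approx0.385$ and $\gamma_4\approx0.472$, while $1-\gamma_k\sim(\log k)/k$ for large $k$.

THEOREM 3. *For every model in general position,*

$$g^*\le\sum_i\gamma_{k_i}+\frac1e\sum_j\lambda_j.$$

PROOF. Let the $T_j$ be independent exponential variables with rates $w_j=e^{\phi_j}$. Let the divisions decide in decreasing order of $T_j$. A division $j\in S_i$ then closes constraint $i$ with probability $\alpha_{ij}=w_j/\sum_{l\in S_i}w_l$. Put $\mu_j=\sum_i\alpha_{ij}$. Here and below, sums over $i$ for a fixed $j$ run over the constraints in which $j$ takes part.

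The function

$$\Psi(\phi)=\sum_i\log\sum_{l\in S_i}e^{\phi_l}-\sum_jr_j\phi_j\tag{11}$$

is nonnegative by (1), and its gradient is $\mu-r$. At the minimum of $\Psi(\phi)+\epsilon\|\phi\|^2$ we have $\epsilon\|\phi\|^2\le\Psi(0)$, and so $\|\mu-r\|=2\epsilon\|\phi\|\le2\sqrt{\epsilon\Psi(0)}$. We can therefore make $\mu$ as close to $r$ as we please. By (3), it suffices to prove that, for any positive rates,

$$\sum_jE(m_{0j}-\mu_j)^+\le\sum_i\gamma_{k_i}+\frac1e\sum_j\lambda_j.\tag{12}$$

Fix $j$ and condition on $T_j=\tau$. For $l\ne j$ let $\eta_l$ be the indicator of $T_l>\tau$. These variables are independent, with means $q_l=e^{-w_l\tau}$, and $m_{0j}$ equals

$$X=\sum_i\prod_{l\in S_i,\ l\ne j}\eta_l.$$

Let $f$ be the indicator of $X>\mu_j$, and let $Q(\tau)=Ef$. Then

$$E(X-\mu_j)^+=Q(\tau)(EX-\mu_j)+\operatorname{Cov}(f,X)\le(EX-\mu_j)^++\operatorname{Cov}(f,X).\tag{13}$$

Let $\Delta_l$ denote the change in a function when $\eta_l$ goes from 0 to 1. We have $\Delta_lf\ge0$ and $0\le\Delta_lX\le\lambda_j$. Reveal the $\eta_l$ one at a time, and write $E_l$ for expectation given those revealed before $\eta_l$. The martingale increments of $f$ and $X$ are $(\eta_l-q_l)E_l\Delta_lf$ and $(\eta_l-q_l)E_l\Delta_lX$. Using $1-q_l\le w_l\tau$, we get

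$$\operatorname{Cov}(f,X)\le\lambda_j\sum_lq_l(1-q_l)E\Delta_lf\le\lambda_j\tau\sum_lw_lq_lE\Delta_lf=-\lambda_j\tau Q'(\tau).$$

The last step uses $\partial Ef/\partial q_l=E\Delta_lf$. Now average over $\tau$, whose density is $w_je^{-w_j\tau}$. We have $w_j\tau e^{-w_j\tau}\le1/e$, and $Q$ is nonincreasing with values in $[0,1]$. The covariance in (13) therefore contributes at most $\lambda_j/e$.

For the other term in (13), put $u=e^{-w_j\tau}$. Then

$$EX-\mu_j=\sum_i\big(u^{1/\alpha_{ij}-1}-\alpha_{ij}\big).$$

When we average over $\tau$, the variable $u$ is uniform on $[0,1]$. This term therefore contributes at most $\sum_ih(\alpha_{ij})$, where $h(1)=0$ and

$$h(\alpha)=\int_0^1\big(u^{1/\alpha-1}-\alpha\big)^+du=(1-\alpha)\alpha^{1/(1-\alpha)},\qquad 0<\alpha<1.$$

With $y=-(\log\alpha)/(1-\alpha)$, differentiation gives

$$\frac{h''(\alpha)}{h(\alpha)}=\frac{1-2y+\alpha y^2}{\alpha(1-\alpha)^2}.$$

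The logarithmic mean $1/y$ of $\alpha$ and 1 lies strictly between $\sqrt\alpha$ and 1. Hence $y>1$ and $\alpha y^2<1$, so that $h$ is concave. Since $\sum_{j\in S_i}\alpha_{ij}=1$, it follows that

$$\sum_{j\in S_i}h(\alpha_{ij})\le k_ih(1/k_i)=\gamma_{k_i}.$$

Summing over the constraints proves (12). Q.E.D.

The next theorem shows that the coefficients are the right ones and that our assumptions are needed.

THEOREM 4. *Let $k\ge2$ and $\epsilon>0$. There are models of each of the following kinds with $p\le\epsilon m$.*

(a) *The model is in general position, all $k_i=k$, all $\lambda_j\le1$, and $g^*\ge(\gamma_k-\epsilon)m$.*

(b) *The model is in general position, all $k_i=k$, the $\lambda_j$ are unrestricted, and $g^*=(1-1/k)m$.*

(c) *General position fails, all coupling constraints are pass-over constraints, all $\lambda_j\le1$, and $g^*\ge(\frac12-\epsilon)m$.*

PROOF. (a) Let $s-s^k=\gamma_k$ with $0<s<1$, and fix a large integer $N$. Let each division own $N$ constraints. For each constraint, independently, choose the other $k-1$ participants uniformly at random.

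Fix a set $U$ of $\lfloor sp\rfloor$ divisions. The number of constraints with $S_i\subseteq U$ is a sum of at most $pN$ independent indicators, and its mean is at most $s^kpN$. By Hoeffding's inequality [12], it exceeds $s^kpN+p\sqrt N$ with probability at most $e^{-2p}$. There are at most $2^p$ sets $U$, so with probability tending to 1 as $p\to\infty$ this happens for none of them.

Two constraints have two or more participants in common with probability $O(1/p)$ if they have the same owner, and $O(1/p^2)$ otherwise. The expected number of such pairs is thus bounded as $p\to\infty$. For large $p$ we may choose an outcome with at most $p$ such pairs, in which the bound above holds for every $U$. Delete one constraint from each pair and form the model (5). Then all $\lambda_j\le1$ and $p(N-1)\le m\le pN$.

Given any ordering, let $U$ consist of its first $\lfloor sp\rfloor$ divisions. They close only constraints with $S_i\subseteq U$. Hence

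$$g(\pi)\ge\sum_{j\in U}(r_j-m_{0j})\ge N(sp-1)-p-s^kpN-p\sqrt N=pN\Big(\gamma_k-\frac1p-\frac1N-\frac1{\sqrt N}\Big).$$

Taking $N$ and then $p$ large proves (a).

(b) Let $k$ divisions all take part in $m$ constraints, where $m$ is a large multiple of $k$, and let $r_j=m/k$. The last division closes every constraint, so the others need $m-m/k$ goals.

(c) Erdős-Moon [10] show that there are tournaments on $p$ vertices in which every ordering has at most $(\frac12+o(1))\binom p2$ arcs pointing forward. Make each arc a constraint owned by its head. In (5), let the rows of $H_j$ owned by $j$ form an identity matrix, and let each other row be a small multiple of the first unit vector. Then $W$ is close to a signed permutation matrix and is nonsingular. Also $\operatorname{rank}W_j[D_j]\le|R_j\cap D_j|+1$. As $\sum_j|R_j\cap D_j|$ is the number of forward arcs, (2) gives $g(\pi)\ge(\frac12-o(1))m-p$. Q.E.D.

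We can now compare Theorem 2 with the earlier work. For a simple graph with degrees $t_j$, the bound of [7] is (10). Expanding each term about $r_j=t_j/2$, and using $\sum r_j=\sum t_j/2$, we find

$$\sum_j\frac{r_j(r_j+1)}{2(t_j+1)}=\frac m4+\frac18\sum_j\frac{t_j}{t_j+1}+\sum_j\frac{(r_j-t_j/2)^2}{2(t_j+1)}.$$

Theorem 2 removes the last sum, which can be nearly $m/4$. Imbalance among the divisions makes a blind ordering worse, but it does not raise the guarantee for a fitted one.

The proof of (8) used only (1) and (3). It therefore applies to the indegrees $r_j$ of any orientation of a simple graph with $p$ vertices and $m$ edges. This has two consequences.

First, the least cost of partial incentives for arbitrary thresholds $\theta_j$ is $\min_\pi\sum(\theta_j-m_{0j})^+$; see [9]. Let $L$ be the minimum of $\sum(\theta_j-r_j)^+$ over all orientations, which is found by a maximum flow computation. Since

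$$(\theta_j-m_{0j})^+\le(\theta_j-r_j)^++(r_j-m_{0j})^+,$$

the least cost lies between $L$ and $L+m/4+(p-1)/8$.

The second consequence concerns the rank of divisors in the sense of Baker-Norine [2], whose connection with influence in networks is used in [3].

COROLLARY. *On a connected simple graph with $p$ vertices and $m$ edges, every divisor of degree $m-p$ (the genus less one) has rank at most $m/4+(p-1)/8-1$.*

PROOF. The rank is one less than the smallest degree of an effective divisor whose subtraction leaves a divisor not equivalent to an effective one. By [1], every divisor of degree $m-p$ is equivalent to $(r_j-1)_j$, where the $r_j$ are the indegrees of an orientation. By [2], the divisor $(m_{0j}-1)_j$ of an ordering is never equivalent to an effective divisor. Subtracting $(r_j-m_{0j})^+$ from $r_j-1$ leaves at most $m_{0j}-1$ at each vertex. The rank is therefore at most $g(\pi)-1$, and (8) applies. Q.E.D.

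Clifford's inequality for graphs [2] gives $(m-p)/2$ in this degree. The Corollary is stronger whenever the average degree is at least five. By the results of [6], it is attained by complete graphs of odd order.

## 4. Application in Central Planning

To choose the ordering, the central unit needs only the sets $S_i$ and the numbers $r_j$. The former are known from the coupling constraints, and [13, §3] explains how the latter can be read from the plans submitted by the divisions. In general position, no further knowledge of the divisional technologies enters this choice.

The central unit minimizes the convex function (9), or approximately minimizes (11). Each has one variable per division. The condition for a minimum has a simple meaning. A division expected to close fewer constraints than it has degrees of freedom should be moved toward the end of the ordering, and a division expected to close more should be moved toward the front.

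An ordering is then drawn and the count (3) is evaluated. If $\beta$ bounds the expected count, Markov's inequality shows that each draw has probability at least $1/(\beta+1)$ of needing fewer than $\beta+1$ goals. The central unit can keep the best of several draws and delegate it, together with the prices and goals of Theorem 1. The divisions themselves face no uncertainty, and they carry out $\bar x$ exactly.

The numbers $r_j$ cannot be dispensed with. Suppose that each of several suppliers makes one delivery to each of several users. If the users own all the constraints, $g(\pi)$ is the number closed by suppliers. If the suppliers own them all, it is the number closed by users. These two counts add to $m$. Any rule which looks only at the pattern of deliveries, whether random or not, must therefore use at least $m/2$ goals on average in one of the two cases.

## 5. Numerical Examples

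1. The third example of [13] maximizes $x_1+x_2$ subject to the divisional constraints $0\le x_1,x_2\le1$ and the coupling constraints

$$2x_1+x_2\le\tfrac52,\qquad x_1+2x_2\le\tfrac52.$$

Both coupling constraints bind at the optimum $(\frac56,\frac56)$. We have $m=2$, $r_1=r_2=1$ and $\lambda_1=\lambda_2=2$. The bound (7) is $\frac24+\frac48=1$. One goal is indeed needed, since the first division closes no constraint. Kydland's example of failure is thus an extreme case of Theorem 2.

2. Let five divisions be linked in pairs by ten pass-over constraints, with $r_j=2$ and coefficients in general position. Every ordering gives $m_{0j}=0,1,2,3,4$. The first division receives two goals and the second receives one. The total of three equals the bound $\frac{10}4+\frac48$ in (8).

3. Let each of eight suppliers deliver to each of eight users, so that $m=64$. Assume general position, with $r_j=1$ for suppliers and $r_j=7$ for users. Take $\phi_j=0$ for suppliers and $\phi_j=\frac12$ for users. A supplier then follows a given user with probability $\frac18$, so $Em_{0j}=r_j$ for every division. Formula (6) holds with equality, with $t=8$ and $b=\frac12$. Each division contributes $(\frac{11}2-\frac1{512})/9$ to the expected count. The results are shown in Table 1.

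TABLE 1

| Procedure | Number of goals |
|---|---|
| No ordering | 64 |
| Uniform lottery, the bound (10) | 25.78 |
| Guarantee of Theorem 2 | 17.78 |
| Fitted lottery, expected value | 9.77 |
| Best ordering | 7 |

To verify the last line, suppose that $a$ suppliers precede the first user. They need $a$ goals and that user needs $(7-a)^+$, so at least seven are required. Seven suffice if seven suppliers decide first, followed by all the users and then the last supplier.

## 6. Conclusion

We have determined the worst-case share of the preemptive goals that remains under the best hierarchical ordering. The result concerns nondegenerate models in general position in which $\sum\lambda_j$ is small relative to $m$. The share is one quarter when each constraint links two divisions, and $(k-1)k^{-k/(k-1)}$ when each links $k$. If divisions may share arbitrarily many constraints, the worst case is instead the share $1-1/k$ given by (4). For pass-over constraints the same is true if general position is dropped.

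For two divisions per constraint, with no pair sharing more than one, we have also identified the extreme models. They consist of groups in which every division trades with every other and has exactly half as many degrees of freedom as it has partners. For $k\ge3$ only the leading term has been shown to be sharp. The best additive term in that case, and the treatment of degenerate optima, remain open.

[^1]: With pass-over constraints, nondegeneracy makes every variable in such a constraint basic. General position then holds if distinct constraints use distinct variables and all the $m_j\times m_j$ minors of each $A_j$ are nonzero.
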